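# Truthful Combinatorial Auctions with Anonymous List Prices and Bounded Discounts

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Anonymous bundle prices can support any efficient allocation, but auctions that charge these prices invite manipulation. We ask how far payments must depart from anonymous prices to make an auction truthful. In a *δ-auction*, every realized allocation is supported by an anonymous price list, and each agent pays its list price less a discount of at most a fraction δ. For $n$ items, arbitrary monotone valuations, and any fixed $\delta\in(0,1/2]$, we construct a δ-auction that is truthful in expectation and approximates the optimal welfare within $O(n^{1-\delta}\log^2 n)$. For integer valuations it has a progressive version that uses polynomially many anonymous price quotes and in which myopic bidding is an ex post equilibrium. At $\delta=1/2$, no auction with polynomial communication has a better exponent. We also prove that universal truthfulness rules out such guarantees. With at least $n$ agents, every universally truthful δ-auction has ratio at least $n^{1-o(1)}$, for every fixed $\delta<1$ and with unlimited communication.

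**Keywords:** Combinatorial auctions, anonymous prices, price discrimination, truthfulness, progressive auctions.

## 1. INTRODUCTION

A seller of complementary resources may want to make two promises. The first is that no bidder can gain by misrepresenting its values. The second is that all bidders face the same prices, so that nobody would rather have made someone else's purchase.

Each promise is easy to keep alone. The Generalized Vickrey Auction (GVA) is efficient and truthful. Wurman and Wellman [20] proved that every efficient allocation is supported by anonymous bundle prices, and built the progressive auction AkBA on those prices. They also exhibited profitable manipulations, and left the quality of its allocations without a theoretical bound.

Table 1 shows the conflict. The GVA gives each agent one item and charges agent 1 a dollar and agent 2 nothing. Both agents regard the items as interchangeable, so any supporting price list must price them equally. The GVA's payments are therefore not within any finite factor of anonymous prices.

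| | A | B | AB |
|---|---|---|---|
| Agent 1 | 10* | 10 | 10 |
| Agent 2 | 1 | 1* | 2 |

*Table 1: The GVA charges different amounts for interchangeable items. An efficient allocation is starred.*

No efficient auction keeps both promises [5, 9]. Selling all $n$ items as one lot in a second-price auction keeps both, but may lose a factor $n$ in welfare. Without any restriction on prices, truthful auctions with polynomial communication lose only $O(\sqrt n)$ [8, 13]. How much price discrimination does such a guarantee require?

We measure discrimination by the largest discount δ that any agent receives from a common list of equilibrium prices. The answer depends sharply on the notion of truthfulness.

* **In expectation, a factor of two suffices, up to logarithmic losses in welfare.** For fixed $\delta\in(0,1/2]$ and risk-neutral agents, we obtain the ratio $O(n^{1-\delta}\log^2 n)$ (Theorem 1). The guarantees on prices and payments hold in every realized outcome. For integer valuations the auction can be run progressively, with polynomially many anonymous quotes (Theorem 2).
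* **For every outcome of the coins, a polynomial factor is necessary.** With at least $n$ agents, a universally truthful auction whose payments are within a factor $C$ of anonymous list prices has ratio at least $n\exp(-O(\sqrt{\log n\,\log 2C}))$ (Theorem 3). A ratio of $n^{1-\varepsilon}$ thus requires $C\ge n^{\Omega(\varepsilon^2)}$.

Section 2 gives the definitions. Section 3 constructs the auction, and Section 4 makes it progressive. Section 5 proves the lower bound. Section 6 discusses earlier work and the sources of our techniques.

## 2. MODEL

There is a set $\mathcal J$ of $n\ge2$ items and a set $\mathcal I$ of $m$ agents. Agent $i$ has a monotone valuation $v_i$ on bundles $b\subseteq\mathcal J$, with $v_i(\emptyset)=0$. Agents are risk neutral and have quasilinear utility. An allocation $f$ gives them disjoint bundles $f_i$, and may leave items unsold. OPT denotes the maximum of $\sum_i v_i(f_i)$.

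As in [20], a *price lattice* $\pi$ is a monotone function on bundles, with $\pi_\emptyset=0$. It *supports* $f$ if each $f_i$ maximizes $v_i(b)-\pi_b$ over all bundles $b$.

An auction maps reported valuations, possibly at random, to an allocation $f$ and payments $t_i$. For $\delta\in[0,1)$, it is a **δ-auction** if every outcome it can produce has a lattice $\pi$ that supports $f$ under the reports and satisfies

$$(1-\delta)\,\pi_{f_i}\le t_i\le\pi_{f_i}\qquad\text{for all } i. \tag{1}$$

In particular, payments are nonnegative and never exceed reported values.

An auction is *truthful in expectation* if reporting truthfully maximizes each agent's expected utility, whatever the others report. It is *universally truthful* if it is a fixed distribution over deterministic truthful auctions. Its *ratio* is the least $\alpha$ such that its expected welfare is at least $\mathrm{OPT}/\alpha$ on every profile.

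It is enough to price the assigned bundles. This is the last step of Wurman and Wellman's construction.

**Lemma 1 ([20]).** *Suppose that $q_i\ge0$ and that $s_i=v_i(f_i)-q_i$ satisfies $s_i\ge\max\{0,\,v_i(f_h)-q_h\}$ for all $i,h$. Then $f$ is supported by a lattice with $\pi_{f_i}=q_i$ for all $i$.*

*Proof.* Let $\pi_b=\max\{0,\max_i[v_i(b)-s_i]\}$. This function is monotone, vanishes at $\emptyset$, and equals $q_h$ at $f_h$. No bundle gives agent $i$ a surplus above $s_i$. □

## 3. LIST PRICES AND DISCOUNTS

The idea is to sell probability, at item prices that rise with the probability already sold. Suppose that an item's price grew linearly with this load. An agent's Vickrey payment would then cover at least the area of a triangle, while the final price charges for the enclosing rectangle. The discount would be at most one half. A flatter price curve gives a smaller discount.

Two difficulties remain. The price curve must be scaled to the agents' values without disturbing their incentives. Also, an agent with positive surplus must be served in *every* draw of the lottery, since it might otherwise covet a bundle sold in that draw.

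### 3.1 Construction

Fix $\delta\in(0,1/2]$ and set

$$K=16+\ln n+\frac1\delta,\qquad a=\frac{K}{(K+1)(1-\delta)},\qquad G=K\ln n+\frac1\delta .$$

Then $1<a<2$. For a vector $y\ge0$ of item loads, define

$$N(y)=\sum_j y_j^a,\qquad g(N)=-K\ln\Bigl(1-\frac{8N}{K}\Bigr),\qquad z(y)=G-g(N(y)).$$

On its domain $N(y)<K/8$, the function $z$ is differentiable, decreasing, and strictly concave. We will use the identities

$$g'(N)=\frac{8}{1-8N/K},\qquad g(N)=K\ln\frac{g'(N)}8 .$$

Let $V=\max_i v_i(\mathcal J)$, and call the first agent attaining this maximum the *leader*. Let $V'$ be the highest value for $\mathcal J$ among the other agents, or zero if there are none. If $V=0$, nothing is sold or paid. Otherwise the auction has three steps.

**Step 1.** Solve the following program, in which $b$ ranges over all bundles, including $\emptyset$:

$$\begin{aligned}
\Phi=\max\quad&\sum_{i,b}v_i(b)\,x_{ib}+V z(y)\\
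\text{s.t.}\quad&\sum_b x_{ib}=1\ \ \forall i,\qquad y_j=\sum_i\sum_{b\ni j}x_{ib}\ \ \forall j,\\
&x\ge0,\qquad z(y)\ge0 .
\end{aligned}\tag{2}$$

The feasible region does not depend on the reports. Write $x,y,N,z$ for the values at an optimum. Define item prices

$$p_j=-V\frac{\partial z}{\partial y_j}=aV g'(N)\,y_j^{a-1},$$

and let $p(b)=\sum_{j\in b}p_j$.

**Step 2.** Choose the allocation by lottery.

* With probability $1/(G+1)$, hold a *market*: draw an allocation in which each agent $i$ receives each bundle $b$ with probability exactly $x_{ib}$.
* With probability $z/(G+1)$, sell the *whole lot* $\mathcal J$ to the leader.
* Otherwise sell nothing.

Lemmas 2 and 3 show that the market can be realized. The expected welfare is $\Phi/(G+1)$.

**Step 3.** Give each purchase a low price $\underline q$ and a high price $\overline q$ according to Table 2. Both are zero for an agent who receives nothing.

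| Purchase | $\underline q$ | $\overline q$ |
|---|---|---|
| A non-leader receives $b$ in the market | $p(b)$ | $p(b)$ |
| The leader receives $b$ in the market | $\min\{p(b),V'\}$ | $p(b)$ |
| The leader receives the whole lot | $V'$ | $V$ |

*Table 2: Bounds on list prices.*

For a parameter $k_i\in[0,1]$, agent $i$'s list price and payment are

$$q_i=k_i\overline q+(1-k_i)\underline q,\qquad t_i=k_i\overline q+(1-k_i)(1-\delta)\underline q. \tag{3}$$

To choose $k_i$, let $\Phi_{-i}$ be the value of (2) when $v_i$ is replaced by zero and $V$ is recomputed. Let $\sigma_i$ be agent $i$'s share of $\Phi$, namely $\sum_b v_i(b)x_{ib}$, plus $Vz$ if $i$ is the leader. Put

$$T_i=\Phi_{-i}-(\Phi-\sigma_i).$$

Choose $k_i$ so that agent $i$'s expected payment is $T_i/(G+1)$. Lemma 4 shows that this is possible.

### 3.2 Properties

**Lemma 2.** *The optimal loads in (2) are unique, and $z\ge1/\delta$. Whenever $x_{ib}>0$, the bundle $b$ maximizes $v_i(b)-p(b)$, and*

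$$\sum_{j\in b}y_j\le\frac18. \tag{4}$$

*Proof.* Relax the constraint $z(y)\ge0$ to $N(y)<K/8$. A maximum still exists, because the objective tends to $-\infty$ as $N\to K/8$. Consider any maximizer. By first-order optimality, $x_{ib}>0$ only if $b$ maximizes $v_i(b)-p(b)$. Since $\emptyset$ is available, such a bundle has $p(b)\le V$, and hence

$$g'(N)\sum_{j\in b}y_j^{a-1}\le1. \tag{5}$$

As $g'\ge8$, these loads are below 1. Thus $y_j\le y_j^{a-1}$, and (4) follows.

If $N\le1$, then $g'(N)\le16$. If $N>1$, some item has $y_j\ge n^{-1/a}$ and so $y_j^{a-1}\ge n^{-1/2}$. That item lies in a bundle satisfying (5), which gives $g'(N)\le\sqrt n$. In both cases $g(N)\le K\ln n$, so $z\ge1/\delta$.

The relaxed program therefore has the same maximizers as (2). The loads are unique because $z$ is strictly concave. □

The next lemma belongs to the theory of weighted independent transversals [1, 11]. We include a short proof for the constant we need.

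**Lemma 3.** *Let $x\ge0$ satisfy $\sum_bx_{ib}=1$ for all $i$, and suppose that (4) holds whenever $x_{ib}>0$. Then some distribution over allocations gives $b$ to $i$ with probability exactly $x_{ib}$, for all $i$ and $b$.*

*Proof.* By the separating hyperplane theorem, it suffices to find, for arbitrary real weights $w_{ib}$, an allocation of weight at least $\sum_{i,b}w_{ib}x_{ib}$.

Let $\theta_i$ be a median of agent $i$'s weights under $x_i$. Doubling the upper half of $x_i$ gives a distribution $\xi_i\le2x_i$ such that $\xi_{ib}=2x_{ib}$ when $w_{ib}>\theta_i$, and $\xi_{ib}=0$ when $w_{ib}<\theta_i$. Let the agents draw bundles independently from these distributions. For a set $A$ of agents, let $Z(A)$ be the probability that their draws are pairwise disjoint.

We claim that if $i\notin A$ and $\xi_{ib}>0$, then

$$\Pr[\text{the draws of }A\text{ are pairwise disjoint and avoid }b]\ge Z(A)/2. \tag{6}$$

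Averaging (6) over $b$ gives $Z(A\cup\{i\})\ge Z(A)/2$. We prove (6) by induction on $|A|$. Its left side is at least

$$Z(A)-\sum_{h\in A}\Pr[h\text{'s draw meets }b]\;Z(A\setminus\{h\}).$$

The probabilities in this sum total at most $1/4$ by (4), and $Z(A\setminus\{h\})\le2Z(A)$ by induction. This proves the claim, and shows that $Z(\mathcal I)>0$.

Now condition on all draws being pairwise disjoint. By (6), agent $i$ receives $b$ with probability at least $\xi_{ib}Z(\mathcal I\setminus\{i\})/(2Z(\mathcal I))\ge\xi_{ib}/2$. Its weight is never below $\theta_i$, so its expected weight is at least

$$\theta_i+\sum_{b:\,w_{ib}>\theta_i}x_{ib}(w_{ib}-\theta_i)\ \ge\ \sum_b x_{ib}w_{ib}.$$

Summing over agents shows that the required allocation exists. □

**Lemma 4.** *Let $W_i=\sum_b x_{ib}\,p(b)$. For a non-leader,*

$$(1-\delta)W_i\le T_i\le W_i .$$

*For the leader,*

$$(1-\delta)V'(1+z)\le T_i\le W_i+Vz .$$

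*Consequently, the parameters $k_i$ of Step 3 exist.*

*Proof.* Let $s_h=\max_b[v_h(b)-p(b)]$. By Lemma 2, $\Phi=\sum_hs_h+p\cdot y+Vz$. By concavity, all loads $y'$ in the domain of $z$ satisfy

$$p\cdot y'+Vz(y')\le p\cdot y+Vz(y). \tag{7}$$

Removing $v_i$ cannot increase $V$. A feasible solution with loads $y'$ is then worth at most $\sum_{h\ne i}s_h+p\cdot y'+Vz(y')$. Thus $\Phi_{-i}\le\Phi-s_i$, so $T_i\le\sigma_i-s_i$. This gives both upper bounds.

For the lower bounds, let $y^i$ be agent $i$'s contribution to the loads. Moving all of $i$'s probability to $\emptyset$ gives a feasible solution with loads $y-y^i$. If $i$ is the leader, this shows that

$$T_i\ge V'z(y-y^i)\ge V'z\ge(1-\delta)V'(1+z),$$

where the last inequality uses $\delta z\ge1$.

If $i$ is not the leader, removing it leaves $V$ unchanged, so $T_i\ge V[z(y-y^i)-z(y)]$. Put $D=\sum_jy_j^{a-1}y^i_j$. Then

$$N(y-y^i)\le\sum_jy_j^{a-1}(y_j-y_j^i)=N-D.$$

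Let $\tau=g'(N)D=W_i/(aV)$, which is at most 1. Using $\ln(1+u)\ge u/(1+u)$,

$$T_i\ge V[g(N)-g(N-D)]=VK\ln\Bigl(1+\frac\tau K\Bigr)\ge\frac{VK\tau}{K+1}=(1-\delta)W_i .$$

Finally, $G+1$ times agent $i$'s expected payment is an affine function of $k_i$. It equals the stated upper bound at $k_i=1$, and is at most the stated lower bound at $k_i=0$. It therefore takes the value $T_i$. □

**Theorem 1.** *For every $\delta\in(0,1/2]$, any number of agents, and arbitrary monotone valuations, the construction is a δ-auction that is truthful in expectation. Its ratio is at most*

$$e\,(G+1)\,n^{1-\delta}=O\bigl(n^{1-\delta}\log n\,(\log n+1/\delta)\bigr).$$

*Proof. Prices.* By (3), $(1-\delta)q_i\le t_i\le q_i$. It remains to check the hypothesis of Lemma 1 in each outcome.

In the market, every agent holds a most preferred bundle at the prices $p$. Only the leader's list price can differ from $p(f_i)$. If it does, it lies between $V'$ and $p(f_i)$. Such a reduction helps the leader and leaves no other agent a positive surplus on that bundle. In a sale of the whole lot, the list price lies in $[V',V]$, which suffices. If nothing is sold, the hypothesis is immediate.

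*Incentives.* Fix the others' reports $v_{-i}$, and let $v_i$ be agent $i$'s true valuation. Suppose that some report by $i$ leads to the solution $(x',y')$ and the leader $h'$. Then $G+1$ times its expected utility is

$$\sum_{h,b}v_h(b)x'_{hb}+v_{h'}(\mathcal J)\,z(y')-\Phi_{-i}. \tag{8}$$

The solution is feasible for (2), and $v_{h'}(\mathcal J)\le\max_hv_h(\mathcal J)$. So (8) is at most $\Phi-\Phi_{-i}$, evaluated at the true profile. Truthful reporting attains this bound. A report that makes every valuation zero yields utility $0\le\Phi-\Phi_{-i}$.

*Welfare.* Give each agent its bundle in an efficient allocation with probability $n^{-1/a}$, and $\emptyset$ otherwise. Then $N\le1$ and $g(N)\le K\ln2\le G$, so this solution is feasible. Hence $\Phi\ge n^{-1/a}\,\mathrm{OPT}$. Since $1/a\le1-\delta+1/K$ and $K\ge\ln n$, we have $n^{1/a}\le e\,n^{1-\delta}$. □

### 3.3 Discussion

The whole-lot sale is what sets the scale. Load in the market is paid for by reducing the leader's chance of winning everything. Item prices thus become proportional to $V$ inside a single welfare maximization. The logarithm in $g$ ensures that no one agent can move the constant of proportionality much.

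At $\delta=1/2$ the ratio is $O(\sqrt n\log^2n)$. Nisan [15] proved that, for fixed $\varepsilon>0$, a ratio of $n^{1/2-\varepsilon}$ requires communication exponential in a power of $n$. His bound allows randomization, uses only 0–1 valuations, and ignores prices and incentives. The next section shows that polynomial communication suffices for our auction, so its exponent at $\delta=1/2$ is optimal in that class.

## 4. A PROGRESSIVE AUCTION

In this section valuations are integers. The auction is progressive in the sense that offers accumulate and are never withdrawn. As in AkBA, quotes may fall as well as rise.

### 4.1 Rules

Each agent opens with an offer on $\mathcal J$. All offers are nonnegative integers no larger than the agent's opening offer, and an offer on $\emptyset$ must be zero. Agent $i$'s *bid* $r_i(b)$ is its highest offer on a subset of $b$, or zero if there is none.

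There are $m+1$ phases: one for all the agents, and one for each set $\mathcal I\setminus\{i\}$. Within a phase we consider only its participants, and $V$ is their highest opening offer. The phase is skipped if $V=0$.

A phase starts with a finite set of *candidates*. These are the price vectors that Step 1 produces from the opening offers together with any collection of at most $n+m$ further admissible offers. The following round is repeated until no candidates remain.

1. Quote to all participants a centerpoint $q$ of the remaining candidates. This is a vector such that every closed halfspace containing it contains at least a fraction $1/(n+1)$ of them. One always exists [18].
2. Each participant $i$ makes an offer on one bundle $b_i$.
3. Let $\hat y$ maximize $q\cdot y+Vz(y)$ subject to $y\ge0$ and $z(y)\ge0$. Put $\gamma_j=\hat y_j-|\{i:j\in b_i\}|$, and delete every candidate $p$ with $\gamma\cdot(p-q)\ge0$.

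After the last phase, the auction clears by applying Section 3.1 to the accumulated bids.

### 4.2 Myopic Agents

A *myopic* agent opens with $v_i(\mathcal J)$. In each round it selects a bundle maximizing $v_i(b)-q(b)$ and offers its true value for that bundle.

**Theorem 2.** *Let $\delta\in(0,1/2]$, and let all values be integers at most $\bar V$, where $\bar V\ge1$. Myopic bidding is an ex post equilibrium: at every such profile, it maximizes an agent's expected utility when the others bid myopically. Under myopic bidding the auction ends within $O(mn(n+m)(n+\log(m\bar V)))$ rounds, and has the price and welfare guarantees of Theorem 1 for the true valuations.*

*Proof.* A phase starts with at most $(m2^n(V+1))^{n+m}$ candidates, and each round deletes at least a fraction $1/(n+1)$ of those remaining. This gives the bound on rounds.

Consider a phase whose participants are myopic, and let $r\le v$ be their final bids. Write $\Phi(r)$ and $\Phi(v)$ for the values of (2) on these participants. We show that the two are equal.

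First, the price vector $p$ computed from $r$ is a candidate. Fixing the optimal loads turns (2) into a linear program with at most $n+m$ equations, so some optimum has at most $n+m$ nonzero variables. Keep only the opening offers and an offer of $r_i(b)$ for each of those variables. The same solution remains optimal, and by uniqueness of the loads it gives the same prices.

For any item prices $q$, define

$$\Psi_r(q)=\sum_i\max_b[r_i(b)-q(b)]+\max_{y\ge0,\ z(y)\ge0}[q\cdot y+Vz(y)],$$

and define $\Psi_v$ likewise. Adding and subtracting $q\cdot y$ in (2) shows that $\Psi_v(q)\ge\Phi(v)$. Lemma 2 and (7) give $\Psi_r(p)=\Phi(r)$. In the round that deleted $p$, each agent offered its true value on a most preferred bundle $b_i$. Hence

$$\Phi(r)=\Psi_r(p)\ge\sum_i[v_i(b_i)-p(b_i)]+p\cdot\hat y+Vz(\hat y)=\Psi_v(q)+\gamma\cdot(p-q)\ge\Phi(v).$$

The reverse inequality follows from $r\le v$.

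If everyone is myopic, the clearing step therefore computes the true values of $\Phi$ and of each $\Phi_{-i}$. Its solution is optimal for $v$, and $r_i(b)=v_i(b)$ whenever $x_{ib}>0$. Its outcome is thus an outcome of Section 3.1 on the true valuations.

If only agent $i$ deviates, the phase without $i$ still ensures that $\Phi_{-i}$ is correct. The others' bids do not exceed their values, so $G+1$ times $i$'s expected utility is bounded by (8), and hence by $\Phi-\Phi_{-i}$. Myopic bidding attains this bound. □

The quotes are determined by earlier offers, so the offers alone form a communication protocol of polynomial length. We make no claim about the auctioneer's running time.

## 5. UNIVERSALLY TRUTHFUL AUCTIONS

We now show that Theorem 1 has no universally truthful counterpart. Put $C=1/(1-\delta)$. By (1), every outcome of a δ-auction satisfies

$$t_i\ge0,\qquad v_i(f_i)-t_i\ge\max\{0,\ v_i(f_h)-Ct_h\}\qquad\text{for all }i,h. \tag{9}$$

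This is the only property of prices that we use.

**Theorem 3.** *There is an absolute constant $\kappa$ such that the following holds for all $C\ge1$ and $m\ge n$. Every universally truthful auction for monotone valuations whose outcomes satisfy (9) has ratio at least*

$$n\exp\bigl(-\kappa\sqrt{\ln n\cdot\ln2C}\,\bigr).$$

The proof has three parts. We first show that an agent must usually pay a substantial price for any bundle that a rival values. Two agents can then steer each other toward conflicting bundles, unless one of them is offered very little. Finally, we give a distribution of valuations on which this restriction leaves few winners.

### 5.1 Prices Between Two Agents

Fix a deterministic truthful auction satisfying (9), and fix the reports of all agents except two, called 1 and 2. Let $P_i(b\mid w)$ be the least payment at which agent $i$ can obtain a superset of $b$ when the other reports $w$, or $\infty$ if it cannot. We call this monotone function $i$'s *menu*. By truthfulness, an agent receives a bundle that maximizes its utility on the menu, and pays the menu price.

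**Lemma 5.** *There are at most $n^2$ sets, each of at most $n/2$ items, such that every valuation $w$ vanishing on all of them satisfies $P_i(b\mid w)\ge w(b)/C$ for all $b$ and for $i=1,2$.*

*Proof.* For a family $\mathcal A$ of nonempty bundles, let $\mathbf 1_{\mathcal A}(b)$ be 1 if $b$ contains a member of $\mathcal A$, and 0 otherwise. Write $\mathbf 1_c$ for $\mathbf 1_{\{c\}}$, and $\mathcal A+c$ for $\mathcal A\cup\{c\}$. We say that an agent "obtains" a bundle when it receives a superset of it.

Call $\mathcal A$ *shared* if $C\,P_i(b\mid w)<w(b)$ for some $i$, some $b$, and some valuation $w$ that vanishes wherever $\mathbf 1_{\mathcal A}$ does. Enlarging a shared family keeps it shared.

Choose a sequence $H\to\infty$ along which each of the finitely many prices $P_i(b\mid H\mathbf 1_{\mathcal A})$ either stays bounded or tends to infinity. In the first case, call $b$ *cheap for $i$ at $\mathcal A$*. Let $\beta\ge1$ bound all cheap prices, and put $\Delta=2C^2\beta$. Below, $H$ is a sufficiently large term of the sequence. In particular, $H>\Delta$, and all these prices that are not cheap exceed $\Delta+\beta$.

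*Step 1: If $\mathcal A$ is shared, each agent has at least two cheap members at $\mathcal A$.*

Say that $t=P_1(b\mid w)<w(b)/C$. Then $b$ contains a member of $\mathcal A$. Let agent 1 report $H\mathbf 1_{\mathcal A}+(t+1)\mathbf 1_b$ against $w$. It obtains $b$ and pays at most $t$. By (9), agent 2 has positive utility, so it obtains a member and pays at most $w(\mathcal J)$.

This remains true of agent 2 if it switches to $H\mathbf 1_{\mathcal A}$, because its menu is unchanged. By (9), agent 1 then has utility at least $H-Cw(\mathcal J)$. It therefore obtains a member for at most $t+1+Cw(\mathcal J)$, a bound independent of $H$. So some member is cheap for agent 1. Applying (9) when both agents report $H\mathbf 1_{\mathcal A}$ shows that some member is cheap for agent 2.

Suppose that $c$ is the only cheap member for one of the agents, say agent 1. Let it report $H\mathbf 1_{\mathcal A}+\Delta\mathbf 1_{\mathcal A\setminus\{c\}}$ against $H\mathbf 1_{\mathcal A}$. It obtains $c$ and no other member, pays at most $\beta$, and has utility at most $H$. By (9), agent 2 obtains a member for at most $C\beta$, and by feasibility this member is not $c$. A second application of (9) gives agent 1 utility at least $H+\Delta-C^2\beta>H$, a contradiction.

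*Step 2: Suppose that $\mathcal A$ is not shared, $\mathcal A+c$ is shared, and $d\in\mathcal A$. Then $w=H\mathbf 1_{\mathcal A}+\Delta\mathbf 1_d$ satisfies $P_i(c\mid w)\le C\beta$ for $i=1,2$.*

By symmetry take $i=2$. Let agent 1 report $w$ against $H\mathbf 1_{\mathcal A+c}$. By Step 1, some member of $\mathcal A$ is cheap for agent 1 at $\mathcal A+c$, so its utility is at least $H-\beta$. It therefore obtains a member of $\mathcal A$ and pays at most $\Delta+\beta$. By the choice of $H$, it in fact pays at most $\beta$.

By (9), agent 2 obtains a member of $\mathcal A+c$ for at most $C\beta$. If that member were in $\mathcal A$, then $w$ would witness that $\mathcal A$ is shared. Hence it is $c$.

*Step 3: An order on bundles.*

Write $d\succeq c$ if, for every family $\mathcal F$ such that $\mathcal F+c$ is shared, $\mathcal F+d$ is also shared. This relation on nonempty bundles is reflexive and transitive. We claim that incomparable bundles are disjoint.

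If $d\not\succeq c$, take a family $\mathcal F$ witnessing this and apply Step 2 to $\mathcal A=\mathcal F+d$. We get a valuation $w_1=H\mathbf 1_{\mathcal A}+\Delta\mathbf 1_d$ with $P_2(c\mid w_1)\le C\beta$. If also $c\not\succeq d$, we similarly get $w_2=H\mathbf 1_{\mathcal A'}+\Delta\mathbf 1_c$ with $P_1(d\mid w_2)\le C\beta$. At the profile $(w_1,w_2)$, both agents have utility at least $H+\Delta-C\beta>H$. So agent 1 obtains $d$ and agent 2 obtains $c$, and these bundles are disjoint.

*Step 4: The sets.*

Choose one representative from each maximal equivalence class of $\succeq$. The representatives are pairwise incomparable, hence disjoint, so there are at most $n$. Let $U(c)$ be the nonempty set of representatives $d$ with $d\succeq c$.

Intersecting bundles are comparable, so their sets $U$ are nested. The bundles containing a given item thus yield at most $n$ different sets $U$, and there are at most $n^2$ in all. For each such $U$, let $J_U$ be the union of all $c$ with $U(c)=U$. If $U$ and $U'$ are not nested, then $J_U$ and $J_{U'}$ are disjoint. The sets of the lemma are those $J_U$ with at most $n/2$ items.

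Let $\mathcal A$ be shared. If the sets $U(c)$ for $c\in\mathcal A$ formed a chain, some representative $d$ would belong to all of them. Replacing the members of $\mathcal A$ by $d$ one at a time would make $\{d\}$ shared, contrary to Step 1. So two of these sets are not nested, and some member of $\mathcal A$ lies in a $J_U$ with at most $n/2$ items.

Finally, if $w$ violates the inequality of the lemma, then $\{b:w(b)>0\}$ is shared. Hence $w$ is positive on one of the chosen sets. □

### 5.2 Random Valuations

By enlarging $\kappa$, we may assume that $n\ge250$ and $2C\le n$. For $r=0,\dots,R$, set

$$R=\Bigl\lceil\sqrt{\ln n/\ln2C}\,\Bigr\rceil,\qquad\lambda_r=n^{64^r},\qquad\omega_r=(3C)^r,\qquad\ell=\lceil5\log_2\lambda_R\rceil .$$

Let $\mu$ be the distribution of a bundle formed by $\ell$ independent uniform draws of an item. A set of at most $n/2$ items contains such a bundle with probability at most $2^{-\ell}$.

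A *type* is a list of bundles, each with a value. It values a set at the largest value of a listed bundle contained in that set, or zero if there is none. In the following random types, all bundles are drawn independently from $\mu$.

* A level-0 type has one bundle, of value 1.
* A level-$r$ type, for $r\ge1$, has $\lambda_{r-1}^{15}$ *primary* bundles of value $\omega_r$. It also has $\lambda_{r-1}^{45}$ *blocks*, each a list of $\lambda_{r-1}^{15}-1$ bundles of value $\omega_r/2$.

A level-$r$ type lists at most $\lambda_r$ bundles. For $r\ge1$, call a menu *$r$-rich* if the bundles priced at most $\omega_{r-1}$ have $\mu$-measure at least $\lambda_{r-1}^{-2}$.

**Lemma 6.** *Let $1\le r\le R$, and fix the other agents' reports. If agents 1 and 2 have independent level-$r$ types, then both menus are $r$-rich with probability at most $2\lambda_{r-1}^{-2}$.*

*Proof.* Suppose not, and write $\lambda=\lambda_{r-1}$. Note that $\lambda\ge n$ and $\lambda>44\ln\lambda$. We twice use the following fact: if $Q$ independent samples all avoid a set with probability at least $\rho$, then that set has measure at most $\ln(1/\rho)/Q$.

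A level-$r$ type is positive on one of the sets of Lemma 5 with probability at most $n^2\lambda_r2^{-\ell}\le\lambda^{-2}$. Agent 1's menu depends only on agent 2's type. So there is a set $B$ of types $w$, of probability at least $\lambda^{-2}$, for which $P_1(\cdot\mid w)$ is $r$-rich and is at least $w/C$ everywhere.

For a bundle $c$, let $B_c=\{w\in B:P_1(c\mid w)\le\omega_{r-1}\}$. The $\mu$-average of $\Pr[B_c]$ is at least $\lambda^{-4}$. Therefore

$$X=\{c:\Pr[B_c]\ge\lambda^{-5}\}$$

has measure at least $\lambda^{-5}$. Exchanging the agents, define sets $A_d$ of types for agent 1, and a set $Y$ of bundles $d$, in the same way.

*Step 1: Many pairs in $X\times Y$ intersect.*

Call an item *heavy* if the bundles of $X$ containing it have measure at least $\lambda^{-7}$. The bundles of $X$ made entirely of heavy items have measure at least $\lambda^{-5}-n\lambda^{-7}\ge\lambda^{-6}>2^{-\ell}$. So more than half the items are heavy. The same holds for $Y$, and some item is heavy for both. The intersecting pairs in $X\times Y$ thus have measure at least $\lambda^{-14}$.

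*Step 2: Make such a pair primary.*

For $c\in X$, say that $d$ *fits* $B_c$ if, for some primary position, the probability of $B_c$ given that this position holds $d$ is at least $\lambda^{-21}$. The probability that a type lies in $B_c$ and has a primary bundle that does not fit is at most $\lambda^{15}\lambda^{-21}=\lambda^{-6}$. So all primary bundles fit with probability at least $\lambda^{-5}-\lambda^{-6}\ge\lambda^{-6}$. The bundles that do not fit therefore have measure at most $6\lambda^{-15}\ln\lambda$.

The same bound holds for each $A_d$ with $d\in Y$. Since $12\lambda^{-15}\ln\lambda<\lambda^{-14}$, there are intersecting bundles $c\in X$ and $d\in Y$ such that $d$ fits $B_c$ and $c$ fits $A_d$. Condition agent 1's type on holding $c$, and agent 2's on holding $d$, in the corresponding positions.

*Step 3: Copy each agent's other primary bundles into a block of its rival.*

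Let $S_2$ be the set of lists of agent 2's remaining primary bundles given which $B_c$ has probability at least $\lambda^{-22}$. Its measure is at least $\lambda^{-21}-\lambda^{-22}\ge\lambda^{-22}$. Define $S_1$ from $A_d$ in the same way.

Fix a list in $S_2$, and consider its completions to a type in $B_c$. The lists that occur as a block in none of these completions have measure at most $22\lambda^{-45}\ln\lambda$. The symmetric statement holds for $S_1$. Now $S_1\times S_2$ has measure at least $\lambda^{-44}>44\lambda^{-45}\ln\lambda$. Hence there are types $v_1\in A_d$ and $v_2\in B_c$, with $c$ primary for $v_1$ and $d$ primary for $v_2$, such that the remaining primary bundles of each form a block of the other.

*Step 4: The contradiction.*

At $(v_1,v_2)$, the bundle $c$ gives agent 1 utility at least $\omega_r-\omega_{r-1}=\omega_r(1-\frac1{3C})$. A set containing none of its primary bundles gives it at most $\omega_r/2$. A set containing one of its remaining primary bundles is worth at least $\omega_r/2$ to agent 2, and so costs at least $\omega_r/(2C)$. Both alternatives are strictly worse than $c$.

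Thus agent 1 obtains $c$, and by symmetry agent 2 obtains $d$. These bundles intersect, which is impossible. □

### 5.3 The Welfare Bound

*Proof of Theorem 3.* Put $M=n^{1/R}$ and $m_0=\lceil n/(2\ell^2)\rceil\le n$. Give $m_0$ agents independent types, choosing level $r\in\{0,\dots,R\}$ with probability proportional to $M^{-r}$. All other agents have value zero.

Take one bundle of value at least 1 from a fixed position in each type. Each meets one of the others with probability at most $(m_0-1)\ell^2/n\le1/2$. Hence

$$\mathbb E[\mathrm{OPT}]\ge m_0/2\ge n/(4\ell^2).$$

Consider a deterministic truthful auction satisfying (9), and fix $r\ge1$. Let $F$ count the level-$r$ agents whose menus are $r$-rich. Since $F\le1+\binom F2$, Lemma 6 gives $\mathbb E[F]\le2$. An agent's menu is independent of its own type, and level $r-1$ is $M$ times as likely as level $r$. So the expected number of level-$(r-1)$ agents with $r$-rich menus is at most $2M$.

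A level-$(r-1)$ agent receives positive value only if one of its listed bundles is priced at most $\omega_{r-1}$. If its menu is not $r$-rich, this has probability at most $\lambda_{r-1}\cdot\lambda_{r-1}^{-2}\le1/n$. In expectation, then, at most $2M+1$ agents of level $r-1$ receive positive value. The expected number of level-$R$ agents is at most $m_0M^{-R}\le1$. The expected welfare is therefore at most

$$\omega_R+(2M+1)\sum_{r<R}\omega_r\le3M\omega_R .$$

This bound also holds for any mixture of such auctions, so the ratio is at least $n/(12\ell^2M\omega_R)$. By the choice of $R$, each of $\ln M$, $\ln\omega_R=R\ln3C$, and $\ln\ell=O(R+\ln\ln n)$ is $O(\sqrt{\ln n\cdot\ln2C})$. □

## 6. RELATED WORK

Our notion of supporting prices is that of Wurman and Wellman [20], and the interpolation in (3) is modeled on their $k$-bundle prices. Parkes and Ungar [17] showed that *i*Bundle approaches efficiency under myopic bidding when prices may be personalized. Blumrosen and Nisan [4] proved that ascending auctions need personalized prices to be efficient. Their obstacle is informational, whereas Theorem 3 applies to an auctioneer who receives complete valuations.

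Vickrey payments are envy-free for unit-demand agents [14], for superadditive agents [16], and for additive agents with a common capacity [5]. Cohen et al. [5] and Feldman and Lai [9] showed that efficiency, truthfulness, and envy-freeness are incompatible when capacities differ. Those results concern exact efficiency and exact envy-freeness. Theorem 3 allows randomization and large relaxations of both. Goldberg and Hartline [10] studied a related conflict for revenue from digital goods. We know of no earlier truthful auction for general valuations with ratio $n^{1-\varepsilon}$ whose payments are always within a constant factor of supporting anonymous prices.

Without restrictions on prices, Lavi and Swamy [13] obtained the ratio $O(\sqrt n)$ with truthfulness in expectation. Dobzinski, Nisan, and Schapira [8] matched it with universal truthfulness. Theorems 1 and 3 show that the two notions differ polynomially once discrimination is limited to a factor of two.

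Several of our tools come from earlier work.

* Maximizing welfare over a fixed set of lotteries and charging Vickrey payments is the method of [7, 13].
* Marginal-cost prices for convex production costs appear in [3], and the upper bounds in Lemma 4 are versions of the comparison between Vickrey and Walrasian payments in [12].
* Aharoni, Berger, and Ziv [1] and Graf, Harris, and Haxell [11] prove results on weighted transversals with better constants than Lemma 3. Our proof oversamples heavy options, as in [11], and uses a counting induction of the kind in [19].
* Running one phase for each omitted agent is a standard way to obtain Vickrey payments [2]. Each phase is a cutting-plane search.
* Proving lower bounds directly from menus follows the approach of Dobzinski [6].

## 7. CONCLUSION

Bounded discounts from an anonymous price list are enough to make a combinatorial auction truthful in expectation with a nontrivial welfare guarantee. Any fixed positive discount gives a polynomial improvement over selling a single lot. A discount of one half attains the best exponent available with polynomial communication. Under universal truthfulness, no fixed discount below 100% gives any polynomial improvement.

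We have not determined whether the exponent $1-\delta$ is optimal for $\delta<1/2$. In particular, our results do not settle the best ratio, as a function of the number of items, for auctions that are truthful in expectation and give no discounts. It would also be useful to find a version of the auction with polynomial running time and a simpler rule for quotes.

## 8. REFERENCES

[1] R. Aharoni, E. Berger, and R. Ziv. Independent systems of representatives in weighted graphs. *Combinatorica*, 27, 2007.

[2] L. M. Ausubel. An efficient dynamic auction for heterogeneous commodities. *American Economic Review*, 96, 2006.

[3] A. Blum, A. Gupta, Y. Mansour, and A. Sharma. Welfare and profit maximization with production costs. In *FOCS*, 2011.

[4] L. Blumrosen and N. Nisan. Informational limitations of ascending combinatorial auctions. *Journal of Economic Theory*, 145:1203–1223, 2010.

[5] E. Cohen, M. Feldman, A. Fiat, H. Kaplan, and S. Olonetsky. Truth, envy, and truthful market clearing bundle pricing. In *WINE*, 2011. See also arXiv:1003.5326.

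[6] S. Dobzinski. An impossibility result for truthful combinatorial auctions with submodular valuations. In *STOC*, 2011.

[7] S. Dobzinski and S. Dughmi. On the power of randomization in algorithmic mechanism design. In *FOCS*, 2009.

[8] S. Dobzinski, N. Nisan, and M. Schapira. Truthful randomized mechanisms for combinatorial auctions. In *STOC*, 2006.

[9] M. Feldman and J. Lai. Mechanisms and impossibilities for truthful, envy-free allocations. In *SAGT*, 2012.

[10] A. V. Goldberg and J. D. Hartline. Envy-free auctions for digital goods. In *ACM Conference on Electronic Commerce*, 2003.

[11] A. Graf, D. G. Harris, and P. Haxell. Algorithms for weighted independent transversals and strong colouring. In *SODA*, 2021. arXiv:1907.00033.

[12] F. Gul and E. Stacchetti. Walrasian equilibrium with gross substitutes. *Journal of Economic Theory*, 87:95–124, 1999.

[13] R. Lavi and C. Swamy. Truthful and near-optimal mechanism design via linear programming. *Journal of the ACM*, 58, 2011.

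[14] H. B. Leonard. Elicitation of honest preferences for the assignment of individuals to positions. *Journal of Political Economy*, 91:461–479, 1983.

[15] N. Nisan. The communication complexity of approximate set packing and covering. In *ICALP*, 2002.

[16] S. Pápai. Groves sealed bid auctions of heterogeneous objects with fair prices. *Social Choice and Welfare*, 20:371–385, 2003.

[17] D. C. Parkes and L. H. Ungar. Iterative combinatorial auctions: Theory and practice. In *AAAI*, 2000.

[18] R. Rado. A theorem on general measure. *Journal of the London Mathematical Society*, 21, 1946.

[19] I. M. Wanless and D. R. Wood. A general framework for hypergraph coloring. *SIAM Journal on Discrete Mathematics*, 36, 2022.

[20] P. R. Wurman and M. P. Wellman. AkBA: A progressive, anonymous-price combinatorial auction. In *ACM Conference on Electronic Commerce*, 2000.
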